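# Polynomials of Degree $d$ Keep Their Sign on Subcubes of Dimension Nearly $n/d$: A Nearly Tight Converse to the XOR Bound in the Binary Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling and Zhang showed that a function containing a large XOR can be represented only by Bayesian networks in which some node has many parents. We determine, up to logarithmic factors, how much the absence of large XORs guarantees when the attributes are Boolean. Our main theorem states that every nonzero real polynomial of degree at most $d$ on $\{-1,1\}^n$, where $1\le d\le n$, has constant nonzero sign on a subcube of dimension $\lfloor cn/(d\log^3(en))\rfloor$. Here $c>0$ is an absolute constant. This is optimal apart from the logarithms, and it improves on the dimension of order $n/d^2$ obtained from block sensitivity. It follows that, for $1\le k<n$, the largest threshold degree of a Boolean function without a $(k+1)$-XOR lies between $n-n/(k+1)$ and $n-cn/((k+1)\log^3(en))$. The same bounds hold, within one, for the number of parents needed by a Bayesian network that may contain any number of additional nodes with fixed observed values.

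## 1. Introduction

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph, with one conditional probability table for each node given its parents (Pearl, 1988). A table grows exponentially with the number of parents. It is therefore important to know which features of a classification problem force a network to use many parents.

We consider $n$ Boolean attributes and a Boolean class node $C$. An example is a point of $\Omega=\{-1,1\}^n$, and a target function is a map $f:\Omega\to\{-1,1\}$. A *subcube* of dimension $k$ is obtained by fixing $n-k$ attributes.

**Definition 1** *A function $f$ contains a $k$-XOR if, on some subcube of dimension $k$, it equals the product of the $k$ free attributes or the negative of that product. The largest such $k$ is the order of $f$.*

**Definition 2** *The structural order of a BN is the largest number of parents of any node. Suppose that the nodes are $C$, the attributes, and possibly further discrete nodes fixed at observed values $o$, called evidence. The BN represents $f$ if*
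$$P(C=f(x),x,o)>P(C=-f(x),x,o)\qquad\text{for all }x\in\Omega .$$
*The least structural order of a BN representing $f$ is denoted by $O_s(f)$.*

No node is summed out in this definition. Evidence nodes play the same part as the attributes that are held fixed in Definition 1.

Ling and Zhang (2002) proved that $O_s(f)$ is at least the order of $f$. They conjectured the converse, that structural order $k$ suffices for every function of order $k$. They also proposed looking for XORs as a way to choose a network. The conjecture has simple counterexamples, as we will see in Section 3, but the question behind it remains. If a function is known to have no $(k+1)$-XOR, how many of the $n$ possible parents can be saved?

We show that the worst-case saving is $n/(k+1)$, within a factor $O(\log^3(en))$ and one additional parent. The question turns out to be dual to a basic question about real polynomials: how large is the largest subcube on which a polynomial of degree $d$ keeps a nonzero sign? Theorem 1 shows that the worst-case dimension is $n/d$ up to logarithmic factors. It assumes nothing about coefficients, margins or influences, and it applies to every degree $1\le d\le n$.

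## 2. Related Work

The log-odds of a BN classifier is a polynomial whose degree is controlled by the graph. Jaeger (2003), Nakamura et al. (2005) and Varando et al. (2015) used this fact to study representational power. For polynomials, the XOR bound and the degrees of symmetric functions are due to Minsky and Papert (1969). The duality that we use is due to Aspnes et al. (1994).

The best general bound on constant-sign subcubes that we know in the literature comes from block sensitivity. Building on Nisan and Szegedy (1994), Kothari et al. (2026, Lemma 2) show that if $f$ is the sign of a polynomial of degree $d$, then some example has at most $2d^2$ disjoint sets of attributes whose flipping changes $f$. Splitting the attributes into $2d^2+1$ groups then gives a constant subcube of dimension $\lfloor n/(2d^2+1)\rfloor$. They also show that their quadratic bound is nearly tight, so it cannot be improved enough to give $n/d$. The bound $8d\sqrt n$ on average sensitivity (OpenAI, 2026) settles the asymptotic Gotsman–Linial conjecture and describes typical edges of the cube. Both bounds give no information once $d\ge\sqrt n$.

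Random restrictions of polynomials have also been studied. Kabanets et al. (2017) obtain threshold functions that are close to constant. Bhattacharya (2024) and Wang (2026) prove switching lemmas for bounded polynomials. Our problem requires the correct sign at every point of the subcube, even when the polynomial is exponentially smaller than its maximum on almost all of $\Omega$. Over $\mathbb F_2$, the corresponding question for affine subspaces is treated by Cohen and Tal (2015).

Several ingredients of our proof have earlier sources.

- Aaronson et al. (2021) exploit the fact that multiplication by a low-degree polynomial is a band matrix in the eigenbasis of the cube.
- Eskenazis and Ivanisvili (2020) derive Bernstein inequalities from the heat flow at complex times.
- Applying an $L^2$ inequality to powers of a polynomial is a known device; see Kosov (2026).
- Gopalan et al. (2016) and Tal (2017) pass from Fourier tails to switching lemmas for Boolean-valued functions.
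- Our last step follows the level-set iteration of De Giorgi (1957), with cutoff polynomials constructed as in Diakonikolas et al. (2010).

## 3. Bayesian Networks, XORs and Polynomials

For $U\subseteq[n]$, let $\chi_U(x)=\prod_{i\in U}x_i$, and write $\chi=\chi_{[n]}$. Every function on $\Omega$ has a unique expansion $g=\sum_U\hat g(U)\chi_U$. Its degree is the largest $|U|$ with $\hat g(U)\ne0$. We regard polynomials as functions on $\Omega$, so a nonzero polynomial is one that is nonzero at some point of $\Omega$. Logarithms are natural.

**Definition 3** *The threshold degree $\deg_\pm(f)$ is the least degree of a real polynomial $g$ with $f(x)g(x)>0$ for all $x\in\Omega$.*

The next two lemmas are standard.

**Lemma 1** *For every target function, $\deg_\pm(f)\le O_s(f)\le\deg_\pm(f)+1$.*

**Proof:** Let a BN of structural order $s$ represent $f$. The inequalities in Definition 2 are strict, so a small perturbation makes all table entries positive without changing $f$. The log-odds is a sum with one term for each table involving $C$. Each term depends on at most $s$ attributes, so $\deg_\pm(f)\le s$.

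Conversely, let $g$ have the sign of $f$, scaled so that all $|\hat g(U)|\le\log 2$. Make $C$ and the attributes independent uniform roots. For each $U$ with $\hat g(U)\neq0$, add an evidence node whose parents are $C$ and the attributes in $U$. Let its observed value have probability $\frac12\exp(y\hat g(U)\chi_U(x))$ when $C=y$. Then $P(C=y,x,o)$ is proportional to $e^{yg(x)}$. ∎

Without evidence nodes, acyclicity alone can force $n$ parents. For $n\ge2$, the function that tests whether exactly one attribute equals $-1$ has order 2, and it contains a 2-XOR on every pair of attributes. Each pair must therefore occur with $C$ in some table. The last node in a topological order occurs only in its own table, so all the other nodes must be its parents. Definition 2 removes this effect.

**Lemma 2** (Aspnes et al., 1994) *Let $0\le d\le n$. Then $\deg_\pm(f)\ge n-d$ if and only if some nonzero polynomial $p$ of degree at most $d$ satisfies $pf\chi\ge0$ on $\Omega$.*

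**Proof:** By Gordan's theorem of the alternative, $\deg_\pm(f)\ge n-d$ exactly when some nonzero $\psi$ with $\psi f\ge0$ is orthogonal to all $\chi_U$ with $|U|<n-d$. This orthogonality says that $p=\psi\chi$ has degree at most $d$. ∎

Thus $f$ is an XOR on every subcube where $p$ has constant nonzero sign.

**Example 1** Let $w(x)$ count the attributes equal to $-1$. For $0\le k<n$, put
$$p(x)=\prod_{l=1}^{\lfloor n/(k+1)\rfloor}\Big(l(k+1)-\tfrac12-w(x)\Big).$$
The sign of $p$ is $(-1)^{\lfloor w(x)/(k+1)\rfloor}$. On a subcube of dimension $k+1$, the function $w$ takes $k+2$ consecutive values, so $p$ takes both signs. Hence $f=\chi\operatorname{sgn}p$ contains no $(k+1)$-XOR, while Lemma 2 gives
$$\deg_\pm(f)\ge n-\lfloor n/(k+1)\rfloor .$$
In particular, a function of order 1 can require at least $n/2$ parents. Taking $k=\lfloor n/(d+1)\rfloor$ also shows that degree at most $d$ cannot guarantee a constant-sign subcube of dimension greater than $n/(d+1)$.

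## 4. Constant-Sign Subcubes and the Converse to the XOR Bound

We now prove that Example 1 is nearly extremal. First we find a set of points where $|p|$ is large and which contains many edges. We run a short random walk conditioned to begin and end in this set, and choose a subcube along directions that the walk has changed. We then show that bounded polynomial functions of $p$ have small Fourier tails on this subcube. Finally, we use these tails to control $p$ at every point of the subcube.

Fix $1\le d\le n$ and a nonzero real polynomial $p$ of degree at most $d$. Put
$$L=\log\frac{en}{d},\qquad \rho=\frac1{d\log(ed)},\qquad q=2\Big\lfloor\frac n{16d}\Big\rfloor,\qquad k=\Big\lfloor\frac{c\rho n}{L^2}\Big\rfloor ,$$
and
$$C_1=e^{178},\qquad c_1=\frac1{16C_1^2},\qquad \tau=c_1\rho .$$
The absolute constant $c>0$ will be taken sufficiently small. We seek a subcube of dimension $k$. If $k=0$, any point where $p\ne0$ will do. We therefore assume $k\ge1$, that is, $n/d\ge L^2\log(ed)/c$.

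Under this assumption, $L$, $q$ and $\tau n$ exceed any given constant when $c$ is small enough. Since $\log(8n)\le3L^2\log(ed)$, we also have
$$q\ge\frac n{16d},\qquad 2^q\ge8n,\qquad \tau n\le\frac q4,\qquad k\le\frac{16cq}{L^2}. \tag{1}$$

### 4.1 A Level Set with Many Edges

Let $x^i$ be $x$ with attribute $i$ flipped. For $G\subseteq\Omega$, let $e(G)$ be the number of pairs $(x,i)$ with $x,x^i\in G$.

**Lemma 3** *After multiplying $p$ by a positive constant, the set $G=\{x:|p(x)|\ge1\}$ is nonempty and satisfies*
$$e(G)\ge\frac{n|G|}4,\qquad \sum_{x\in\Omega}|p(x)|^q\le2^q|G| .$$

**Proof:** First scale so that $\sum_xp(x)^q=1$. The polynomial $F=p^{q/2}$ has degree at most $n/16$, so Parseval's identity gives
$$\sum_{x,i}(F(x)-F(x^i))^2\le n/4 .$$
Also $\sum_{x,i}(F(x)+F(x^i))^2\le4n$. By Cauchy–Schwarz, $\sum_{x,i}|F(x)^2-F(x^i)^2|\le n$. Therefore
$$\sum_{x,i}\min\{p(x)^q,p(x^i)^q\}\ge n/2 .$$
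For the sets $G_v=\{x:p(x)^q\ge v\}$, we obtain
$$\int_0^1|G_v|\,dv=1,\qquad\int_0^1e(G_v)\,dv\ge n/2 .$$

The values of $v$ with $e(G_v)<n|G_v|/4$ contribute at most $n/4$ to the second integral. The values with $v|G_v|<1/(8n)$ contribute at most
$$n\int_0^1\min\Big\{2^n,\frac1{8nv}\Big\}dv\le n\Big(\frac1{16}+\frac{(n+4)\log2}{8n}\Big)<\frac n4 ,$$
where we split the integral at $2^{-n-4}$ and used $n\ge4$. Some $v\in(0,1]$ is thus of neither kind. Multiply $p$ by $v^{-1/q}$. Then $G=G_v$ and $\sum_x|p(x)|^q=1/v\le8n|G|\le2^q|G|$. ∎

We keep this scaling from now on.

### 4.2 A Conditioned Random Walk

In Sections 4.2 and 4.3, norms and inner products on $\Omega$ refer to counting measure divided by $|G|$. Thus $\|1_G\|_2=1$ and $\|p\|_q\le2$.

Let $(X_ig)(x)=g(x^i)$, and let $H=\sum_iX_i$ be the adjacency operator of the cube. Then $H\chi_U=(n-2|U|)\chi_U$. For complex $z$,
$$e^{zH}=\prod_i(\cosh z+X_i\sinh z),\qquad \|e^{zH}g\|_\infty\le e^{|z|n}\|g\|_\infty .$$
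Put
$$Z(t)=\langle1_G,e^{tH}1_G\rangle,\qquad W=e^{\tau H/2}1_G ,$$
so that $\|W\|_2^2=Z(\tau)\ge1$. We identify a function $\psi$ with the operator of multiplication by $\psi$, and write $\psi^{(z)}=e^{zH}\psi e^{-zH}$.

**Lemma 4** *Let $m$ be an integer with $1\le m\le q/4$, and let $\psi$ have degree at most $md$. For all complex $z$ with $|z|\le\rho$,*
$$\|\psi^{(z)}W\|_2\le C_1^m\|\psi\|_{q/m}\|W\|_2 .$$

**Proof:** Assume $\psi\neq0$, and put $g(z)=\psi^{(z)}W/(\|\psi\|_{q/m}\|W\|_2)$. Multiplication by $\psi$ changes the size of a Fourier index by at most $md$. Hence
$$g(z)=\sum_{|l|\le md}e^{2lz}g_l \tag{2}$$
for certain vectors $g_l$.

For real $\theta$, the operator $e^{\mathrm i\theta H}$ is unitary. The function $V=e^{-\mathrm i\theta H}W$ satisfies $\|V\|_2=\|W\|_2\ge1$ and $\|V\|_\infty\le e^{(|\theta|+\tau/2)n}$. Hölder's inequality gives
$$\|\psi V\|_2\le\|\psi\|_{q/m}\|V\|_2^{1-2m/q}\|V\|_\infty^{2m/q}.$$
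We have $n/q\le16d$ and $\tau d\le1$. Moreover, $g(\mathrm i\theta)$ has period $\pi$ by (2). It follows that
$$\log\|g(\mathrm i\theta)\|_2\le16m+32md\min\{|\theta|,2\}.$$

By (2), $e^{-2mdz}g(z)$ is bounded and analytic in the right half-plane, and $e^{2mdz}g(z)$ is so in the left. The logarithms of their norms are subharmonic and bounded above. The Poisson inequality therefore gives, for $|z|\le\rho$,
$$\log\|g(z)\|_2\le2md\rho+16m+32md\int_{-\infty}^{\infty}\frac{\min\{\rho+\rho|v|,2\}}{\pi(1+v^2)}\,dv .$$
Splitting at $|v|=1/\rho$ bounds the integral by $\rho(3+\log(1/\rho))$. This is at most $5/d$, because $\log(1/\rho)\le2\log(ed)$. The right side is thus at most $178m$. ∎

Start a random walk at a uniform point of $\Omega$, and flip each attribute independently at rate 1. Let $(Y_t)_{0\le t\le\tau}$ be this walk conditioned on $Y_0\in G$ and $Y_\tau\in G$. Define
$$u=Y_{\tau/2},\qquad S=\{i:(Y_0)_i\ne(Y_\tau)_i\}.$$
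Given the two endpoints, the coordinates of the walk are independent, and $u_i$ is uniform for each $i\in S$.

The unconditioned walk has transition operator $e^{-tn}e^{tH}$. Hence, for every function $g$,
$$\mathbb E\,g(Y_t)=\frac{\langle e^{tH}1_G,\;g\,e^{(\tau-t)H}1_G\rangle}{Z(\tau)} . \tag{3}$$
For $g\ge0$ this is at most $e^{\tau n}\|g\|_1$. By (1), for all $0\le t\le\tau$,
$$\mathbb E\,(|p(Y_t)|/4)^q\le e^{q/4}2^{-q}\le2^{-q/2}. \tag{4}$$

**Lemma 5** *We have $\Pr(|S|<\tau n/32)\le e^{-\tau n/32}$ and $\Pr(|p(u)|\ge1/2)\ge1/64$.*

**Proof:** Let $N_s$ be the number of ordered pairs in $G$ at Hamming distance $s$, divided by $|G|$. Then $Z(t)=\cosh^nt\sum_sN_s\tanh^st$, and $\Pr(|S|=s)$ is proportional to $N_s\tanh^s\tau$.

The spectral theorem shows that $\log Z$ is convex. Its derivative at 0 is $e(G)/|G|\ge n/4$. Choose $\tau'$ with $\tanh\tau'=\frac12\tanh\tau$, so that $0<\tau'\le\tau/2$. Then
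$$\mathbb E\,2^{-|S|}=\Big(\frac{\cosh\tau}{\cosh\tau'}\Big)^n\frac{Z(\tau')}{Z(\tau)}\le e^{n\tau^2/2-n\tau/8}\le e^{-\tau n/16}.$$
Markov's inequality gives the first claim.

For the second claim, let $h(z)=\langle W,(p^2)^{(z)}W\rangle/Z(\tau)$. This function is entire, and Lemma 4 bounds it by $4C_1^2$ on $|z|\le\rho$. The Schwarz lemma gives
$$|h(\tau/2)-h(0)|\le4C_1^2c_1=1/4 .$$
By (3), $h(\tau/2)=\mathbb E\,p(Y_\tau)^2\ge1$, and so $\mathbb E\,p(u)^2=h(0)\ge3/4$. By (4), the event $|p(u)|>4$ contributes at most $16\cdot2^{-q/2}\le1/4$ to this expectation. The event $|p(u)|<1/2$ contributes at most $1/4$. Therefore $16\Pr(|p(u)|\ge1/2)\ge1/4$. ∎

### 4.3 Derivatives along the Walk

Define
$$D_ig(x)=\frac{g(x|_{x_i=1})-g(x|_{x_i=-1})}2,\qquad D_I=\prod_{i\in I}D_i .$$
The function $D_Ig$ does not depend on the attributes in $I$. The operator $D_I$ increases neither the degree nor any norm $\|\cdot\|_r$ with $r\ge1$.

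The following lemma is the central estimate. Although its sum has $\binom{|S|}j$ terms, the bound grows only like a power of $L$. Put $C_2=(12C_1)^4$.

**Lemma 6** *Let $Q$ be a real univariate polynomial of degree $m\le q/4$ with $|Q|\le1$ on $[-4,4]$, and let $F=Q\circ p$. For every $j\ge1$,*
$$\mathbb E\sum_{I\subseteq S,\ |I|=j}(D_IF(u))^2\le(30L^2)^j\,C_2^{m/L}.$$

**Proof:** For $0\le t\le\tau/2$, let
$$\varphi(t)=\mathbb E\sum_{I\subseteq S,\ |I|=j}D_IF(u)\,D_IF(Y_{\tau/2+t}).$$
We must bound $\varphi(0)$. We will prove a weak bound on a complex disc and a strong bound on a real interval close to 0, and then interpolate.

The Bernstein–Walsh growth inequality gives $|Q(w)|\le3^m$ on the complex unit circle, and $|Q(w)|\le(|w|/2)^m$ for real $w$ with $|w|\ge4$. The first bound shows that each coefficient of $Q$ has absolute value at most $3^m$. The second, together with (4), gives
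$$\mathbb E\,F(Y_t)^2\le1+4^m2^{-q/2}\le2\qquad(0\le t\le\tau). \tag{5}$$

*(a) The complex disc.* Fix $I$ with $|I|=j$, and write $\psi_I=D_IF$ and $H'=\sum_{i\notin I}X_i$. The event $I\subseteq S$ requires an odd number of flips in each coordinate of $I$. Since $\psi_I$ does not depend on these coordinates, each of them contributes the factor $X_i\sinh\tau$. The term of $\varphi(t)$ belonging to $I$ is therefore
$$\frac1{Z(\tau)}\Big\langle1_G,\ e^{\tau H'/2}\,\psi_I\,e^{tH'}\,\psi_I\,e^{(\tau/2-t)H'}\prod_{i\in I}(X_i\sinh\tau)\,1_G\Big\rangle .$$
The operators $X_i$ with $i\in I$ commute with every factor here. Consequently
$$\varphi(t)=\frac1{Z(\tau)}\sum_{|I|=j}\big\langle\psi_IW,\ M_I\,\psi_I^{(t)}W\big\rangle,\qquad M_I=\prod_{i\in I}\big(X_ie^{-\tau X_i}\sinh\tau\big). \tag{6}$$
This extends $\varphi$ to an entire function. The operator norm of $M_I$ is at most $(2\tau)^j$.

As $j\ge1$, the operator $D_I$ removes the constant term of $Q$. Thus $\psi_I$ is a combination of the functions $D_I(p^l)$, $1\le l\le m$, with coefficients bounded by $3^m$. Each $D_I(p^l)$ has degree at most $ld$ and satisfies $\|D_I(p^l)\|_{q/l}\le2^l$. Lemma 4 gives
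$$\|\psi_I^{(z)}W\|_2\le m\,3^m(2C_1)^m\|W\|_2\le(12C_1)^m\|W\|_2\qquad(|z|\le\rho).$$
There are at most $n^j$ sets $I$, and $2\tau n\le e^L$. By (6),
$$|\varphi(z)|\le e^{jL}(12C_1)^{2m}\qquad(|z|\le\rho). \tag{7}$$

*(b) The real interval.* Let $t=s\tau/2$ with $0<s\le1/2$, and put $v=Y_{\tau/2+t}$. Write $\mathbb E'$ for expectation given $Y_0$ and $Y_\tau$. Under this conditioning the pairs $(u_i,v_i)$ are independent. For $i\in S$, the two-state transition probabilities and the convexity of $\sinh$ give
$$\mathbb E'u_i=0,\qquad|\mathbb E'v_i|=\frac{\sinh(s\tau)}{\sinh\tau}\le s,\qquad0\le\mathbb E'u_iv_i=\frac{\sinh((1-s)\tau)}{\sinh\tau}\le1-s .$$
In particular, the conditional standard deviation $\sigma$ of $v_i$ is at least $1-s^2\ge1-s/2$.

For complex $w$, define bilinear forms on functions of one attribute by
$$B_i(g,h)=\begin{cases}\mathbb E'[g(u_i)h(v_i)]+w\,D_ig\,D_ih,&i\in S,\\ \mathbb E'[g(u_i)h(v_i)],&i\notin S.\end{cases}$$
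Measure $g$ and $h$ in $L^2$ of the conditional laws of $u_i$ and $v_i$. For $i\notin S$, the form has norm at most 1 by Cauchy–Schwarz. For $i\in S$, use the orthonormal bases $\{1,u_i\}$ and $\{1,(v_i-\mathbb E'v_i)/\sigma\}$. In these bases the form is diagonal, with entries $1$ and $(\mathbb E'u_iv_i+w)/\sigma$. Its norm is at most 1 whenever $|w|\le s/2$.

The tensor product of these forms also has norm at most 1. Evaluating it at $(F,F)$ gives, for $|w|\le s/2$,
$$\Big|\sum_{I\subseteq S}w^{|I|}\,\mathbb E'[D_IF(u)D_IF(v)]\Big|\le\big(\mathbb E'F(u)^2\;\mathbb E'F(v)^2\big)^{1/2}.$$
Apply Cauchy's estimate to the coefficient of $w^j$, average over the endpoints, and use (5). We obtain
$$|\varphi(s\tau/2)|\le2(2/s)^j\qquad(0<s\le1/2). \tag{8}$$

*(c) Interpolation.* In the unit disc slit along $[r,1)$, where $0<r<1$, the circle has harmonic measure $\frac4\pi\arctan\sqrt r$ at 0. Indeed, $z\mapsto\sqrt{(r-z)/(1-rz)}$ maps this domain onto the right half-disc, where the semicircle has harmonic measure $\frac4\pi\operatorname{Re}\arctan\zeta$ at $\zeta$.

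Consider $s\mapsto\varphi(s\tau/2)$ on the disc $|s|<1/2$ slit along $[L^{-2},1/2)$. Here $r=2L^{-2}$, so the circle has harmonic measure at most $2/L$ at 0. Bound (7) holds on the circle, and (8) gives the bound $2(2L^2)^j$ on the slit. Both bounds are at least 1. Since $\log|\varphi|$ is subharmonic,
$$\varphi(0)\le2(2L^2)^j\big(e^{jL}(12C_1)^{2m}\big)^{2/L}\le(30L^2)^jC_2^{m/L}.\qquad∎$$

### 4.4 From Fourier Tails to Individual Points

Small variance on a subcube still allows a few points of the wrong sign. We will remove them by looking at successive level sets. Put $b=2^{100}$.

**Definition 4** *Let $a\in[-4,4]$, $0<\Delta\le1$ and $j\ge1$. An $(a,\Delta,j)$-cutoff is a real polynomial $Q$ such that $|Q|\le1$ on $[-4,4]$, $|Q|\le b^{-j}$ on $[-4,a]$, and $Q\ge1/2$ on $[a+\Delta,4]$. The last interval may be empty.*

A cutoff of degree $O(j/\Delta)$ always exists, with an absolute implied constant. Jackson's theorem, applied to a piecewise linear function, gives a polynomial of degree $O(1/\Delta)$ that maps $[-4,4]$ into $[0,1]$, is at most $1/3$ on $[-4,a]$, and is at least $2/3$ on $[a+\Delta,4]$. Compose it with the polynomial giving the probability that a majority of $O(j)$ independent coins of a given bias show heads. Hoeffding's inequality gives the required bounds.

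For functions on a subcube, we use the uniform probability measure on that subcube. We write $\operatorname{Tail}_j(h)=\sum_{|U|\ge j}\hat h(U)^2$.

**Lemma 7** *Let $g$ be a function on a subcube with $|g|\le4$, and let $Q$ be an $(a,\Delta,j)$-cutoff. If $\Pr(g>a)\le b^{-j}$ and $\operatorname{Tail}_j(Q\circ g)\le b^{-2j}$, then $\Pr(g>a+\Delta)\le b^{-3j/2}$.*

**Proof:** Let $h=Q\circ g$. Then $\|h\|_{5/4}\le b^{-4j/5}+b^{-j}\le2b^{-4j/5}$. The hypercontractive inequality (Bonami, 1970) states that
$$\sum_U4^{-|U|}\hat h(U)^2\le\|h\|_{5/4}^2 .$$
Hence $\sum_{|U|<j}\hat h(U)^2\le4^jb^{-8j/5}$, and
$$\Pr(g>a+\Delta)\le4\,\mathbb E\,h^2\le4\big(4^jb^{-8j/5}+b^{-2j}\big)\le b^{-3j/2}.\qquad∎$$

### 4.5 The Main Theorem

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $1\le d\le n$, and let $p$ be a nonzero real polynomial of degree at most $d$ on $\{-1,1\}^n$. Then there is a subcube $K$ of dimension*
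$$\Big\lfloor\frac{c\,n}{d\,\log(ed)\,\log^2(en/d)}\Big\rfloor$$
*such that $p$ has no zero on $K$ and $1/2\le p(x)/p(y)\le2$ for all $x,y\in K$.*

**Proof:** The stated dimension is $k$, and we may assume $k\ge1$ as before. Let $\mathcal E$ be the event $|S|\ge\tau n/32$. On this event,
$$\frac k{|S|}\le\frac{32c}{c_1L^2}\le1 .$$
When $\mathcal E$ holds, choose a uniform $k$-element subset $T$ of $S$, using fresh randomness. Let $K$ be the subcube through $u$ with free attributes $T$, and let $g=p|_K$. Given $Y_0$, $Y_\tau$, $T$ and $K$, the point $u$ is uniform on $K$.

*(a) Choosing the subcube.* For $2\le j\le k$, put
$$\Delta_j=\frac1{200\min\{j,L\}} .$$
For every multiple $a$ of $\Delta_j$ in $[-4,4]$, fix an $(a,\Delta_j,j)$-cutoff. Let $\mathcal Q_j$ consist of these polynomials $Q(w)$ and their reflections $Q(-w)$. Then $|\mathcal Q_j|\le4000j$, and all its members have degree at most $C_3jL$ for an absolute constant $C_3\ge1$. By (1), $C_3kL\le q/4$ when $c$ is small.

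Every function $h$ on $K$ satisfies
$$\operatorname{Tail}_j(h)\le\sum_U\binom{|U|}j\hat h(U)^2=\sum_{I\subseteq T,\ |I|=j}\mathbb E_{x\in K}(D_Ih(x))^2 .$$
A given $j$-element subset of $S$ lies in $T$ with probability at most $(k/|S|)^j$. So, for $1\le j\le k$ and every $Q$ of degree at most $C_3jL$ that is bounded by 1 on $[-4,4]$, Lemma 6 yields
$$\mathbb E\big[1_{\mathcal E}\operatorname{Tail}_j(Q\circ g)\big]\le\eta^j,\qquad\eta=960\,c\,C_2^{C_3}/c_1 . \tag{9}$$

Consider the following four bad events.

1. $\mathcal E$ fails. By Lemma 5, this has probability at most $e^{-\tau n/32}$.
2. $\mathcal E$ holds and $|g|>4$ somewhere on $K$. Since $u$ is uniform on $K$, the probability is at most $2^k\Pr(|p(u)|>4)\le2^{k-q/2}$, by (4).
3. $\mathcal E$ holds and the variance of $g$ exceeds $b^{-2}/400$. By (9) with $j=1$ and $Q(w)=w/4$, the probability is at most $6400b^2\eta$.
4. $\mathcal E$ holds and $\operatorname{Tail}_j(Q\circ g)>b^{-2j}$ for some $2\le j\le k$ and $Q\in\mathcal Q_j$. By (9), the probability is at most $\sum_{j\ge2}4000j(b^2\eta)^j$.

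For a sufficiently small absolute constant $c$, these probabilities sum to less than $1/64$. By Lemma 5, there is an outcome with $|p(u)|\ge1/2$ in which no bad event occurs. Fix such an outcome.

*(b) Bounding all its values.* Probabilities now refer to a uniform point of $K$. Let $\mu$ be the mean of $g$, and put $a_0=\mu+1/20$ and $j_0=2$. While $j_r\le k$, define
$$a_{r+1}=a_r+2\Delta_{j_r},\qquad j_{r+1}=\lfloor3j_r/2\rfloor .$$
We claim that
$$\Pr(g>a_r)\le b^{-j_r}. \tag{10}$$
For $r=0$, this is Chebyshev's inequality. Suppose that it holds for $r$ and that $j_r\le k$. Let $a$ be the least multiple of $\Delta_{j_r}$ with $a\ge a_r$. Then $a\ge-4$ and $a+\Delta_{j_r}\le a_{r+1}$. If $a>4$, the next probability is zero. Otherwise, Lemma 7 applied to the chosen $(a,\Delta_{j_r},j_r)$-cutoff proves (10) for $r+1$.

Stop at the first $r$ with $j_r>k$. Then $b^{-j_r}<2^{-k}$, so (10) implies that $g\le a_r$ at every point of $K$. Since $j_l\ge2(4/3)^l$ and $\log k\le L$, we have $r\le4L$. Therefore
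$$a_r-\mu\le\frac1{20}+\frac1{100}\sum_{l<r}\Big(\frac1{j_l}+\frac1L\Big)\le\frac1{20}+\frac{2+4}{100}<\frac18 .$$
The reflected cutoffs give the same bound for $-g$. Any two values of $g$ thus differ by less than $1/4$, while $\max_K|g|\ge1/2$. All values have the same nonzero sign, and their ratios are at most 2. ∎

The converse to the XOR bound now follows by duality. In the remaining statements, $k$ is again a free parameter and $c$ is the constant of Theorem 1.

**Theorem 2** *Let $1\le k<n$. Every function $f$ of $n$ Boolean attributes that contains no $(k+1)$-XOR satisfies*
$$O_s(f)-1\le\deg_\pm(f)\le n-\frac{c\,n}{(k+1)\log^3(en)},$$
*where $O_s$ allows evidence nodes as in Definition 2. Some such function satisfies*
$$O_s(f)\ge\deg_\pm(f)\ge n-\Big\lfloor\frac n{k+1}\Big\rfloor .$$

**Proof:** Put $d=n-\deg_\pm(f)$, and take $p$ from Lemma 2. If $d=0$, then $f=\pm\chi$, which contains a $(k+1)$-XOR. So $d\ge1$. By Theorem 1, $p$ has constant nonzero sign on a subcube of dimension $\lfloor cn/(d\log^3(en))\rfloor$, and $f$ is an XOR there. Hence $cn/(d\log^3(en))<k+1$, which is the bound on $\deg_\pm(f)$. The other assertions are Lemma 1 and Example 1. ∎

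Theorem 1 also gives a limitation of BNs that does not involve XORs, and a uniqueness theorem for polynomials.

**Corollary 1** *Let the $n$ attributes be Boolean, and let $1\le d,k\le n$.*

*(a) Every function represented by a BN of structural order at most $d$, with or without evidence nodes, is constant on a subcube of dimension $\lfloor cn/(d\log^3(en))\rfloor$.*

*(b) If a target function is nonconstant on every subcube of dimension $k$, that is, if it is a bit-fixing disperser, then its threshold degree exceeds $cn/(k\log^3(en))$.*

*(c) If a set $A\subseteq\Omega$ meets every subcube of dimension $k$, then a real polynomial of degree at most $cn/(k\log^3(en))$ is determined on $\Omega$ by its values on $A$.*

**Proof:** For (a) and (b), apply Theorem 1 to a polynomial of least degree with the sign of the function, using Lemma 1 in (a). For (c), apply it to the difference of two polynomials that agree on $A$. The cases of degree zero are immediate. ∎

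All three bounds are optimal up to the factor $O(\log^3(en))$. For (a) and (b), this follows from Example 1 and Lemma 1. For (c), the set where $w(x)\equiv k\pmod{k+1}$ meets every subcube of dimension $k$, and it is the zero set of a nonzero polynomial of degree at most $(n+1)/(k+1)$.

## 5. Conclusions

Every nonzero real polynomial of degree $d\ge1$ on the Boolean cube has constant nonzero sign, and is constant within a factor of two, on a subcube of dimension $n/d$ up to logarithmic factors. By duality, a Boolean function of threshold degree $n-d$ contains an XOR of about that size. This measures how much the complexity measure of Ling and Zhang can guarantee. With Boolean attributes and evidence nodes allowed, excluding a $(k+1)$-XOR saves about $n/(k+1)$ parents in the worst case, up to logarithmic factors. Symmetric functions are nearly the hardest examples.

We have not determined whether the logarithms are necessary. The factor $\log(ed)$ comes from the Poisson integral in Lemma 4, and the factor $\log^2(en/d)$ comes from the interpolation in Lemma 6. Because of them, Theorem 2 does not give the right constant in the saving when $k$ is fixed and $n$ grows. Our results also bound only the number of parents. The number of evidence nodes needed to attain the saving remains to be studied.
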